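\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\TP}{\textnormal{\textsc{TailParity}}}

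\title{A $4/5$-Power Lower Bound for a Spectrum Testing Problem\\
Beyond Quantum Sample-to-Query Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum sample-to-query lifting turns a sample complexity $\sS$ into a query lower bound
$\Omega(\sqrt{\sS})$. Chen, Wang, and Zhang (2025) applied it to many properties of the
spectrum of a quantum state. We show that it can be far from tight for such properties. We
construct a promise problem on the eigenvalues of a state of rank $O(r)$, in any dimension
above a fixed polynomial in $r$, that has sample complexity $\widetilde\Theta(r^2)$ and
requires $\Omega(r^{8/5})=\widetilde\Omega(\sS^{4/5})$ purified queries. Inverse and
controlled queries are allowed. As a consequence, in dimension above a fixed polynomial in
$N$, simulating weak Schur sampling on $N$ copies requires $\widetilde\Omega(N^{4/5})$
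queries. Whether the exponent $4/5$ is optimal remains open.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Quantum sample-to-query lifting \cite{WZ25,TWZ25} says that a circuit preparing a quantum
state is at most quadratically more useful for testing than copies of that state. Chen,
Wang, and Zhang \cite{CWZ25} used it to derive a long list of complexity bounds in the
following model.

\begin{definition}[Purified quantum query access \cite{GL20}]
An oracle for a state $\rho$ on $\sA$ is a unitary $U$ on $\sA\sB$ such that $U\ket{0}$ is a
purification of $\rho$. One query applies $U$ or $U^\dagger$, possibly controlled.
\end{definition}

For a promise problem $\cP$ on quantum states, let $\sS(\cP)$ and $\sQ(\cP)$ be the numbers
of copies and of queries needed to solve it with probability at least $2/3$. A query
algorithm must succeed for every oracle for the input.

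\begin{theorem}[Lifting \cite{TWZ25}, as stated in {\cite[Theorem 1.1]{CWZ25}}]
\label{thm:lifting}
Every promise problem $\cP$ on quantum states satisfies $\sQ(\cP)=\Omega(\sqrt{\sS(\cP)})$.
\end{theorem}

Many problems in \cite{CWZ25}, including mixedness testing, rank testing, uniformity
distinguishing, and entropy estimation, are \emph{spectrum properties}: both the promise and
the answer depend only on the eigenvalues of $\rho$. Most of their lower bounds are not
matched there by algorithms. This raises the question of how much Theorem~\ref{thm:lifting}
can lose on a spectrum property. We show that it can lose a power of $8/5$, up to
logarithmic factors. Our example has a flat block of large eigenvalues, followed by a short
tail of small eigenvalues that encodes a bit string.

\begin{problem}[$\TP_{r,K,d}$]
For $b\in[0,1]^K$, put
\[
 a_i=\frac{2i+b_i}{r}\quad(1\le i\le K),\qquad
 a_0=\Bigl(1-\sum_{i=1}^K a_i^2\Bigr)^{1/2}.
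\]
A $d$-dimensional state is promised to have nonzero eigenvalues
\[
 \underbrace{a_0^2/r,\ \dots,\ a_0^2/r}_{r\text{ times}},\quad a_K^2,\ \dots,\ a_1^2
\]
for some $b\in\{0,1\}^K$. Determine $b_1\oplus\dots\oplus b_K$.
\end{problem}

\begin{theorem}[Main theorem]\label{thm:main}
There are constants $r_0,c_0$ such that, for all $r\ge r_0$, $1\le K\le r^{2/5}$, and
$d\ge r^{c_0}$, the problem $\cP=\TP_{r,K,d}$ satisfies
\[
 \Omega(r^2)\le\sS(\cP)\le O\bigl(r^2\log(2K)\bigr),\qquad
 \sQ(\cP)=\Omega\bigl(r^{3/2}K^{1/4}\bigr).
\]
\end{theorem}

\begin{corollary}[Separation from the lifting bound]\label{cor:separation}
There is a family of spectrum properties $\cP$, with $\sS(\cP)\to\infty$ and dimension
polynomial in $\sS(\cP)$, such that
\[
 \sQ(\cP)=\Omega\Bigl(\bigl(\sS(\cP)/\log\sS(\cP)\bigr)^{4/5}\Bigr).
\]
\end{corollary}
\begin{proof}
Take $K=\lfloor r^{2/5}\rfloor$ and $d=\lceil r^{c_0}\rceil$ in Theorem~\ref{thm:main}.
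\end{proof}

Weak Schur sampling measures the Young diagram of $\rho^{\otimes N}$, and it is an optimal
measurement for every spectrum property (see \cite{CHW07,OW21}). Reproducing its outcome with
$\widetilde O(\sqrt N)$ queries would make lifting nearly tight for all of them at once. The
next corollary rules this out.

\begin{corollary}[Query cost of weak Schur sampling]\label{cor:wss}
Let $d\ge N^{c_0}$. Suppose that, for every $d$-dimensional $\rho$, an algorithm reproduces
the outcome distribution of weak Schur sampling on $\rho^{\otimes N}$ within total variation
distance $1/5$. Then it makes $\Omega((N/\log N)^{4/5})$ queries.
\end{corollary}
\begin{proof}
Choose $r=\Theta(\sqrt{N/\log N})$ and $K=\lfloor r^{2/5}\rfloor$ so that
Theorem~\ref{thm:upper} applies. Decoding the output then solves $\TP_{r,K,d}$ with
probability at least $0.89-0.2>2/3$.
\end{proof}

\subsection{Spotlight}

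Table~\ref{tab:summary} compares our bounds with two standard spectrum properties.

\begin{table}[ht]
\centering
\caption{Sample complexities and query lower bounds. The first two rows assume constant
precision. The last column is the power of $\sS$ in the query bound, up to logarithms.}
\label{tab:summary}
\medskip
\begin{tabular}{llll}
\toprule
Problem & Samples & Queries & Exponent\\
\midrule
Mixedness testing & $\Theta(d)$ \cite{OW21} & $\Omega(\sqrt d)$ \cite{CWZ25} & $1/2$\\
Von Neumann entropy & $\widetilde\Theta(d^2)$ \cite{Wan26}
 & $\widetilde\Omega(d)$ \cite{Wan26} & $1/2$\\
\midrule
$\TP$, $K=1$ & $\Theta(r^2)$ & $\Omega(r^{3/2})$ & $3/4$\\
$\TP$, $K=\lfloor r^{2/5}\rfloor$ & $\widetilde\Theta(r^2)$ & $\Omega(r^{8/5})$ & $4/5$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Previous bounds}

\paragraph{Spectrum properties.}
Since \cite{CWZ25}, nearly quadratic sample lower bounds have been proved for entropy
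estimation, spectrum estimation, and rank testing \cite{FOW26,Wan26}. For the von Neumann
entropy at constant precision, the lifted bound nearly matches the algorithm of \cite{GL20}.
Thus the exponent $1/2$ is attained by some spectrum properties. The query bounds for
spectrum properties in \cite{CWZ25,Wan26} are square roots of sample lower bounds, so they
cannot give a separation from lifting.

\paragraph{Classical properties.}
For distributions, lower bounds above $\sqrt{\sS}$ are known; see \cite{KMSS26} for recent
examples. Distinguishing uniform distributions on unknown sets of sizes $k$ and $k+1$ even
takes $\Omega(k)$ queries \cite{BR20}, against $O(k\log k)$ samples. That separation relies
on the known eigenbasis. As a spectrum property, the same problem needs $k^{2-o(1)}$ copies
\cite{OW21}.

\paragraph{Forward queries.}
Without $U^\dagger$, and in large dimension, queries can be simulated by the same number of
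copies \cite{IYM26}; see also \cite{Gol26} for mixedness testing. Our bounds allow
$U^\dagger$, and hence amplitude amplification and singular value transformation.

\subsubsection{Techniques}

We use the hypercube adversary for parity \cite{Amb02}, in the setting of state-preparation
oracles \cite{Bel15,BR20}. On its own it yields $r\sqrt K$. We gain a further factor
$\sqrt r/K^{1/4}$ by showing that the large eigenvalues shield the small ones.

\begin{enumerate}
\item We randomize the eigenvectors and record them in a database, following Zhandry's
compressed oracles \cite{Zha19}. A query inserts or removes one Schmidt pair.

\item We construct a unitary on the database that rotates pairs from the flat block into
pairs from the tail. It absorbs almost all the effect of flipping a bit $b_i$, and the
algorithm cannot see it. Optimizing over a purifying system in this way is a familiar idea
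in quantum metrology \cite{FI08}. The main step here is an exact formula for the part that
is not absorbed (Lemma~\ref{lem:exact}).

\item That part is small unless the Young diagram of the database has many long columns, or
the database holds many pairs from the tail. We control the columns with Kerov's transition
measure \cite{Ker93,Bia98}. We control the tail pairs by a second use of the shielding
estimate.
\end{enumerate}

\subsection{Organization of this paper}

Section~\ref{sec:lower} proves the query bound in Theorem~\ref{thm:main}, and
Section~\ref{sec:upper} proves the sample bounds. Section~\ref{sec:discussion} lists open
questions.

\section{Quantum Query Lower Bound}\label{sec:lower}

Throughout, $r$ is sufficiently large and $\lesssim$ hides an absolute constant. Put
$T_0=r^{3/2}K^{1/4}$ and $\theta=T_0/r^2$. Since $K\le r^{2/5}$,
\begin{equation}\label{eq:params}
 K\theta\le1,\qquad K^2/r\le\sqrt K\,\theta\le1,\qquad T_0\theta=r\sqrt K .
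\end{equation}
We write $s_-=\max\{-s,0\}$, and $f[s,t]$ and $f[s,t,u]$ for divided differences.

\subsection{Recording the oracle}

\paragraph{Legs and diagrams.}
Let $V$ have orthonormal basis $h_1,\dots,h_r,e_1,\dots,e_K$, and let $H$ be the span of the
$h_j$. Define
\[
 \omega=\sum_{j=1}^r h_j\otimes h_j,\qquad \xi^i=e_i\otimes e_i,\qquad
 C_b=\frac{a_0}{\sqrt r}\,\omega+\sum_{i=1}^K a_i\xi^i .
\]
Thus $C_b$ is a unit vector with the prescribed Schmidt coefficients.

For finite label sets $I,I'$, we call the factors of $V^{\otimes I}\otimes V^{\otimes I'}$
left and right \emph{legs}. Superscripts $\sA$ and $\sB$ indicate the left and right side. A
leg in $H$ is \emph{heavy}, and a leg equal to $e_i$ is \emph{light} of \emph{color} $i$. We
write $\omega_{xy}$ for the operator that inserts $\omega$ on a left leg $x$ and a right leg
$y$, and likewise for other vectors in $V\otimes V$. Without subscripts, the two inserted
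legs are new and are both labeled $0$.

A \emph{diagram} is a tensor product of vectors $\omega$ along a partial matching from left
to right, with a color on every unmatched leg. It is \emph{balanced} if each color occurs
equally often on both sides. Let $\mathcal H_{I,I'}$ be the span of the balanced diagrams,
and let $n_i$ count the legs of color $i$ on one side. Permuting legs on one side, and
inserting or contracting $\omega$ or $\xi^i$, preserve these spans.

A family of operators $F$ on the spaces $\mathcal H_{I,I'}$ is \emph{equivariant} if it
commutes with relabelings of either side. If $E$ appends a pair of legs, then in
$[F,E]=FE-EF$ the first $F$ also acts on the new legs.

\paragraph{The recorded query.}
Put $\bar d=d-1$. The \emph{database} is the direct sum of the $\mathcal H_{I,I'}$ over
$I,I'\subseteq[\bar d]$ of equal size. The query register consists of a control qubit and
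$\sA\sB=\mathbb C^d\otimes\mathbb C^d$, with basis labels $0,\dots,\bar d$. For an operator
$E$ that appends a pair of legs, and $\phi\in\mathcal H_{I,I'}$ with $\abs I=k<\bar d$, put
\[
 \widehat E\phi=\frac1{\bar d-k}\sum_{x\in[\bar d]\setminus I}\ \sum_{y\in[\bar d]\setminus I'}
 E_{xy}\phi\otimes\ket1\ket{x,y}.
\]
The summands are orthogonal, so $\widehat C_b$ is an isometry. Define
\[
 W_b\phi=\phi\otimes\ket1\ket{0,0}-\widehat C_b\phi,\qquad O_b=1-W_bW_b^\dagger .
\]
We only use databases with far fewer than $\bar d$ legs. There $W_b^\dagger W_b=2$, so $O_b$
acts as a reflection. It adds at most one leg to each side.

\begin{lemma}\label{lem:record}
Let $d\ge r^{c_0}$ for a sufficiently large constant $c_0$. Suppose an algorithm solves
$\TP_{r,K,d}$ with $T\le r^2$ queries. If it is run with $O_b$ in place of its queries,
starting from the empty database, then it outputs the parity of $b$ with probability at
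least $0.6$.
\end{lemma}

\begin{proof}
Index the basis of $V$ by $j\in[R]$, where $R=r+K$, and let $p_j$ be the corresponding
eigenvalues. Draw independent uniform phases $\alpha_{jx},\beta_{jy}$ for
$x,y\in[\bar d]$, and set
\[
 u_j=\bar d^{-1/2}\sum_x\alpha_{jx}\ket x,\qquad
 w_j=\bar d^{-1/2}\sum_y\beta_{jy}\ket y,\qquad
 \widetilde\psi=\sum_j\sqrt{p_j}\,u_j\otimes w_j .
\]
By Hoeffding's inequality, outside an event of probability $O(R^2)\exp(-\Omega(d^{1/3}))$,
distinct $u_j$ have inner products at most $d^{-1/3}$ in modulus, and so do distinct $w_j$.
Orthonormalizing both systems by polar decomposition then gives a state $\psi$ with Schmidt
coefficients $\sqrt{p_j}$ and $\norm{\psi-\widetilde\psi}\lesssim Rd^{-1/3}$. On the
exceptional event, let $\psi$ be a fixed such state supported on nonzero labels. The
reflection $U$ exchanging $\ket{0,0}$ and $\psi$ is a valid oracle, and $U=U^\dagger$.

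Regard the algorithm's state as an $L^2$ function of the phases. Identify the basis vectors
of $V^{\otimes I}\otimes V^{\otimes I'}$ with the orthonormal monomials
$\prod_{x\in I}\alpha_{j_xx}\prod_{y\in I'}\beta_{j_yy}$. We claim that controlled-$U$ and
$O_b$ differ by at most $r^{O(1)}d^{-1/3}$ on unit vectors with at most $T$ legs per side.

Such a vector has pointwise squared norm at most $(Rd+1)^{2T}$, by Cauchy--Schwarz. The
exceptional event is therefore negligible when $c_0$ is large, and we may replace $\psi$ by
$\widetilde\psi$ in the formula for the reflection. Consider the isometry
\[
 m_jf=\bar d^{-1/2}\sum_x\alpha_{jx}f\otimes\ket x .
\]
On a monomial with left label set $I$, let $m_j^\circ$ keep only the terms with $x\notin I$.
With at most $T$ legs, $m_j-m_j^\circ$ has norm at most $\sqrt{T/\bar d}$. The difference of
the adjoints sends $f\otimes\ket x$ to $\bar d^{-1/2}\overline{\alpha_{jx}}f$ if the monomial
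$f$ does not contain $\alpha_{jx}$, and to zero otherwise. The nonzero images are distinct
Laurent monomials, so this difference has norm at most $\bar d^{-1/2}$. The same holds on
the right side. Summing over $j$, tensoring with $\widetilde\psi$ agrees with
$\widehat C_b$ up to $r^{O(1)}d^{-1/2}$, and so do their adjoints. This proves the claim.
Telescoping over the $T$ queries proves the lemma.
\end{proof}

\subsection{Estimates for Jucys--Murphy elements}

In this subsection we consider one side only. Let $\cV$ be a finite-dimensional Hilbert
space. Take legs $1,\dots,k$ in $\cV^{\otimes k}$ and a new leg $0$. With $(x\,x')$ denoting
a swap, put
\[
 J_0=\sum_{x=1}^k(x\,0),\qquad J_x=\sum_{x'\in[k]\setminus\{x\}}(x\,x'),\qquad
 G(z)=\Bigl(z-\sum_{x=1}^k(z-J_x)^{-1}\Bigr)^{-1}\quad(z\notin\mathbb R).
\]
The \emph{content} of a box of a Young diagram is its column index minus its row index. We
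use two standard facts.

\begin{enumerate}
\item[(F1)] Suppose the first $k$ legs have Young diagram $\lambda$, and all $k+1$ legs have
the diagram obtained by adding a box of content $c$. Then $J_0$ acts as $c$ \cite{OV96}. In
particular, $J_0$ and all $J_x$ are at least $1-\dim\cV$.

\item[(F2)] On the $\lambda$-isotypic subspace, $G(z)$ is the scalar
\[
 \frac1z\prod_{c}\frac{(z-c)^2}{(z-c)^2-1}=\int\frac{d\tau_\lambda(s)}{z-s},
\]
where $c$ runs over the contents of the boxes of $\lambda$. Kerov's transition measure
$\tau_\lambda$ is a finitely supported probability measure on $\mathbb R$ with second moment
$k$ \cite{Ker93,Ker00,Bia98}.
\end{enumerate}

Let $\Phi$ act on the $\lambda$-isotypic subspace as $\sum_c c_-^2$. By (F1),
\begin{equation}\label{eq:Phi-step}
 \Phi_{k+1}=\Phi_k\otimes1+(J_0)_-^2 .
\end{equation}
Also, $J_0(x\,0)=(x\,0)J_x+1$. Multiplying out by $z-J_0$ therefore verifies that
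\begin{equation}\label{eq:resolvent}
 (z-J_0)^{-1}=\Bigl(1+\sum_x(x\,0)(z-J_x)^{-1}\Bigr)G(z).
\end{equation}

\begin{lemma}\label{lem:twirl}
Suppose $F=\sum_\alpha P_\alpha g_\alpha$ commutes with all permutations, where
$P_\alpha\ge0$ and each $g_\alpha\ge0$ is a linear combination of permutations. Then
$F\ge0$.
\end{lemma}
\begin{proof}
Let $\varrho$ be the average of $\ket\phi\!\bra\phi$ under conjugation by permutations. It
commutes with $g_\alpha$, so $g_\alpha\varrho\ge0$ and
$\ip{\phi,F\phi}=\sum_\alpha\tr(P_\alpha g_\alpha\varrho)\ge0$.
\end{proof}

Fix a unit vector $v\in\cV$. Let $\iota$ append $v$ as leg $0$, and put
$\Theta(f)=\sum_x\ket v\!\bra v_x\,f(J_x)$. By Lemma~\ref{lem:twirl}, $\Theta$ is a positive
map, and its values commute with permutations. Equation~\eqref{eq:resolvent} gives
\begin{equation}\label{eq:compression}
 \iota^\dagger(z-J_0)^{-1}\iota=\Bigl(1+\Theta\Bigl(\frac1{z-\cdot}\Bigr)\Bigr)G(z).
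\end{equation}

\begin{lemma}[Negative contents]\label{lem:tail}
For every unit vector $v$, we have $\iota^\dagger(J_0)_-^4\iota\le12(\Phi+k^2)$.
\end{lemma}
\begin{proof}
Work on the $\lambda$-isotypic subspace. For $f(s)=1/(z-s)$, equation~\eqref{eq:compression}
reads
\[
 \iota^\dagger f(J_0)\iota=\int f\,d\tau_\lambda+\Theta\Bigl(\int f[s,\cdot]\,d\tau_\lambda(s)\Bigr).
\]
This extends to polynomials by expansion at $z=\infty$, and then to $f(s)=s_-^4$ by Hermite
interpolation. This $f$ is nonincreasing, so the second term is negative semidefinite.

Now build $\lambda$ one box at a time. By (F2) and the same extension argument, adding a box
of content $c$ to a diagram with $j$ boxes increases $\int f\,d\tau$ by
\[
 \int f[s,c-1,c+1]\,d\tau(s)\le6\int\bigl(s^2+(c_-+1)^2\bigr)d\tau(s)\le6j+12c_-^2+12 .
\]
Summing over $j=0,\dots,k-1$ gives the claim.
\end{proof}

Call $z$ \emph{admissible} if $\abs z\le2r$ and $0<\abs{\operatorname{Im}z}\le r$, and put
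$\kappa=r/\abs{\operatorname{Im}z}\ge1$. Since $2r+s\le4r+\abs{z-s}$,
\begin{equation}\label{eq:scalar}
 \sup_{s\ge-r}\frac{2r+s}{\abs{z-s}^2}\lesssim\frac{\kappa^2}{r}.
\end{equation}

\begin{lemma}\label{lem:block}
Let $\cV=H\oplus\mathbb Cv$ and $k\le T_0$. Restrict the input to the subspace where exactly
$n$ legs equal $v$, and put $\epsilon=\theta+n/r$. Let $P$ project leg $0$ onto $H$, and
define
\[
 X_0=PJ_0P,\qquad D=PJ_0\iota,\qquad D_z=(z-X_0)^{-1}D .
\]
For admissible $z$, the following hold.
\begin{enumerate}
\item[(a)] $\norm{(2r+X_0)^{-1/2}D}^2\le r\epsilon$ and $\norm{D_z}\lesssim\kappa\sqrt\epsilon$.
\item[(b)] $\norm{zG(z)-1}\le\kappa^2\theta$ and
$\norm{D_z-PJ_0(z-J_0)^{-1}\iota}\lesssim\kappa^4\epsilon^{3/2}$.
\item[(c)] $\norm{\gamma(J_0)\iota}\lesssim\sqrt\epsilon$, where $\gamma(s)=\min\{1,\abs s/r\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\iota^\dagger J_0\iota=n$ and $J_0,J_x\ge-r$. The Schur complement formula and
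\eqref{eq:compression}, continued to $z=-2r$, give
\[
 \bigl(2r+n-D^\dagger(2r+X_0)^{-1}D\bigr)^{-1}
 =\iota^\dagger(2r+J_0)^{-1}\iota\le-G(-2r)\le(2r-k/r)^{-1}.
\]
Hence $D^\dagger(2r+X_0)^{-1}D\le n+k/r$. With \eqref{eq:scalar}, this proves (a).

Next, $zG(z)-1=G(z)\sum_x(z-J_x)^{-1}$ and $\norm{G(z)}\le\kappa/r$, which proves the first
part of (b). Put $u(z)=z\,\iota^\dagger(z-J_0)^{-1}\iota$. The map $\Theta$ is positive and
$\Theta(1)=n$, so $\norm{\Theta(f)}\le n\norm f_\infty$. Thus \eqref{eq:compression} gives
$\norm{u(z)-1}\le3\kappa^3\epsilon$. Applying $P$ to $(z-J_0)(z-J_0)^{-1}\iota=\iota$ yields
\[
 D_zu(z)=zP(z-J_0)^{-1}\iota=PJ_0(z-J_0)^{-1}\iota,
\]
which proves the second part. Finally, $\iota^\dagger J_0^2(r^2+J_0^2)^{-1}\iota$ is the
Hermitian part of $1-u(\mathrm ir)$, and $\gamma(s)^2\le2s^2/(r^2+s^2)$. This proves (c).
\end{proof}

\subsection{Shielding}

Fix a color $i$ and abbreviate $v=e_i$, $\xi=\xi^i$, and $n=n_i$. Input vectors in this
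subsection lie in spans of diagrams and have at most $T_0$ legs per side.

Let $P_x$ project leg $x$ onto $H$, and let $X_x=\sum_{x'\ne x}(x\,x')P_xP_{x'}$, where the
sum is over all other legs present on the same side. Then $X_x\ge-r$. Exchanging the left
ends of two copies of $\omega$ has the same effect as exchanging their right ends. So, on
spans of diagrams,
\begin{equation}\label{eq:sides}
 f(X_x^\sA)\,\omega_{xy}=f(X_y^\sB)\,\omega_{xy},\qquad
 \omega_{xy}^\dagger f(X_x^\sA)=\omega_{xy}^\dagger f(X_y^\sB).
\end{equation}
Once the legs of colors other than $i$ are fixed, the remaining legs lie in
$H\oplus\mathbb Cv$, and we apply Lemma~\ref{lem:block} to them. The two definitions of $X_0$
agree, and
\begin{equation}\label{eq:D}
 f(X_0)D=\sum_x(x\,0)\,\iota\,f(X_x)P_x .
\end{equation}

\subsubsection{The rotation}

Fix a smooth function $\chi_0\colon\mathbb R\to[0,1]$ that is supported in $[-3/2,-1/2]$ and
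equals $1$ near $-1$. Put
\[
 \chi(s)=\chi_0(s/r),\qquad q(s)=\frac{1-\chi(s)}{r+s},\qquad q(-r)=0 .
\]
Then $0\le q(s)\lesssim1/(2r+s)$ for $s\ge-r$. The Helffer--Sj\"ostrand formula (see
\cite{Dav95}), applied to $\chi_0$ and rescaled, gives a complex measure $\mu$ on admissible
points with $\abs z\ge r/2$ such that
\begin{equation}\label{eq:HS}
 \chi(s)=\int\frac{d\mu(z)}{z-s},\qquad \int\kappa^{10}\,d\abs\mu\lesssim r,\qquad
 q(s)=-\int\frac{d\mu(z)}{(z+r)(z-s)} .
\end{equation}
The last identity follows from the first because $\chi(-r)=1$. Define the equivariant
operators
\[
 Y[f]=\sum_{x,y}\xi_{xy}\,\omega_{xy}^\dagger f(X_x^\sA),\qquad
 Y_i=\sqrt r\,Y[q],\qquad A_i=\frac{Y_i-Y_i^\dagger}{r}.
\]
Thus $Y_i$ converts a heavy pair into a pair of color $i$.

We measure balanced vectors by three weights:
\begin{gather*}
 M_i(\phi)^2=\ip{\phi,(n_i+1)\phi},\qquad
 \Gamma(\phi)^2=\theta^2\norm\phi^2+r^{-4}\ip{\phi,(\Phi^\sA+\Phi^\sB)\phi},\\
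 \pi_i(\phi)^2=\ip{\phi,\Pi_i\phi}+\theta\norm\phi^2+M_i(\phi)^2/r .
\end{gather*}
Here $\Phi^\sA$ and $\Phi^\sB$ use all the legs on their side. The weight $\pi_i$ is defined
when there is a distinguished new pair, and
$\Pi_i=\ket v\!\bra v_0^\sA+\ket v\!\bra v_0^\sB$.

The next operator turns a left leg of color $i$ into a heavy leg, matched to a new right leg:
\[
 Z_f^\sA=\sum_x f(X_x^\sA)\,\omega_{x0}\bra v_x .
\]
Define $Z_f^\sB$ symmetrically.

\begin{lemma}\label{lem:Z}
On the subspace with $n$ left legs of color $i$,
$\norm{Z_f^\sA}\le\sqrt n\,\sup_{s\ge-r}\abs{f(s)}\sqrt{r+s}$. The symmetric bound holds for
$Z_f^\sB$.
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the row of operators $(\omega_{x0})_x$ and $\mathcal L$ the column
$(\bra v_x)_x$, so that $\mathcal L^\dagger\mathcal L=n$. The operator
$\mathcal R\mathcal R^\dagger=\sum_x\omega_{x0}\omega_{x0}^\dagger$ commutes with permutations
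of the left legs and with every $P_x$, hence with $X_x$. Direct contraction gives
$\mathcal R\mathcal R^\dagger\omega_{x0}=(r+X_x)\omega_{x0}$. Therefore
$Z_f^\sA=f(\mathcal R\mathcal R^\dagger-r)\mathcal R\mathcal L$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:rotation}
For balanced $\phi$,
\begin{equation}\label{eq:Y-size}
 \abs{\ip{\phi,Y_i\phi}}\lesssim M_i(\phi)\sqrt{rM_i(\phi)^2+k\norm\phi^2},
\end{equation}
where $k$ is the number of legs per side. For $\abs t\le1$, the unitary $e^{tA_i}$ increases
each of $M_i$, $\Gamma$, and $\pi_i$ by at most a constant factor.
\end{lemma}
\begin{proof}
Put $g(s)=q(s)\sqrt{2r+s}$. By \eqref{eq:sides} and \eqref{eq:D},
\[
 Y_i=\sqrt r\,(Z_g^\sB)^\dagger(2r+X_0^\sA)^{-1/2}D^\sA .
\]
Now \eqref{eq:Y-size} follows from Lemma~\ref{lem:Z} and the bound
$D^\dagger(2r+X_0)^{-1}D\le n+k/r$ in the proof of Lemma~\ref{lem:block}.

The operator $A_i$ commutes with permutations, so $e^{tA_i}$ preserves $\Gamma$. Since
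$[n_i,A_i]=(Y_i+Y_i^\dagger)/r$ and $k\le r^2$, equation~\eqref{eq:Y-size} bounds the
derivative of $M_i(e^{tA_i}\phi)^2$ by a constant times itself. Gr\"onwall's inequality
gives the claim for $M_i$.

For $\pi_i$, let $\Pi=\ket v\!\bra v_0^\sA$. Only the terms of $Y_i$ with $x=0$ fail to
commute with $\Pi$, and $[\Pi,Y_i]^\dagger=\sqrt r\,Z_q^\sB\bra v_0^\sA$. By
Lemma~\ref{lem:Z}, $\norm{[\Pi,A_i]\phi}\lesssim M_i(\phi)/r$. Integration gives
$\norm{\Pi e^{tA_i}\phi}\le\norm{\Pi\phi}+O(M_i(\phi)/r)$. The right side is symmetric, by
\eqref{eq:sides}.
\end{proof}

\subsubsection{The commutators}

Let $G^H(z)$ act, for each placement of the heavy legs, as the operator $G(z)$ of the heavy
right legs.

\begin{lemma}[Exact commutator]\label{lem:exact}
On spans of diagrams, $[Y_i,\omega/\sqrt r]=\xi-\cE$, where
\[
 \cE=\int(\iota+D_z)^\sA(\iota+D_z)^\sB\,G^H(z)\,d\mu(z).
\]
\end{lemma}
\begin{proof}
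Both sides leave the light legs of the input untouched and commute with relabelings. It
therefore suffices to check the input $\omega^{\otimes m}$, in which left leg $x$ is matched
to right leg $x$. Let $\phi_x$ be this vector with its $x$-th pair replaced by $\xi$.
Contraction gives
\[
 \sum_y\xi_{xy}\,\omega_{xy}^\dagger\,\omega^{\otimes m}=(r+J_x^\sB)\phi_x .
\]
The operator $\sum_y\xi_{xy}\omega_{xy}^\dagger$ commutes with right permutations, and
$f(X_x^\sA)\omega^{\otimes m}=f(J_x^\sB)\omega^{\otimes m}$. Hence
\begin{equation}\label{eq:Y-diagram}
 Y[f]\,\omega^{\otimes m}=\sum_x(r+J_x^\sB)f(J_x^\sB)\phi_x .
\end{equation}

Take $f_z(s)=1/(z-s)$, so that $(r+s)f_z(s)=(z+r)f_z(s)-1$. From now on, let
$\phi_0,\dots,\phi_m$ denote the corresponding vectors on the pairs $0,\dots,m$. Put
$R_x=(z-J_x)^{-1}$ for $0\le x\le m$, and $R_x^+=(z-J_x-(x\,0))^{-1}$ for $x\ge1$. Applying
\eqref{eq:Y-diagram} with $m+1$ pairs and with $m$ pairs gives
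\[
 [Y[f_z],\omega]\,\omega^{\otimes m}
 =-\phi_0+(z+r)\Bigl(R_0^\sB\phi_0+\sum_{x\ge1}(R_x^+-R_x)^\sB\phi_x\Bigr).
\]
Since $R_0$ commutes with permutations of the old legs,
\[
 R_x^+-R_x=R_x(x\,0)R_x^+=R_0R_x(x\,0).
\]
Moreover, $(x\,0)^\sB\phi_x=(x\,0)^\sA\phi_0$ and $R_x^\sB\phi_0=R_x^\sA\phi_0$. The
expression in parentheses is therefore
\[
 \Bigl(1+\sum_{x\ge1}(x\,0)R_x\Bigr)^{\sA}R_0^\sB\phi_0
 =(\iota+D_z)^\sA(\iota+D_z)^\sB G^H(z)\,\omega^{\otimes m},
\]
by \eqref{eq:resolvent} and \eqref{eq:D}. Integrate against $-d\mu(z)/(z+r)$ and use
\eqref{eq:HS}, noting that $\int d\mu(z)/(z+r)=\chi(-r)=1$.
\end{proof}

An operator $E$ that appends a pair of legs is called \emph{$i$-small} if
$\abs{\ip{\phi',E\phi}}\lesssim B_i(\phi',\phi)$ for all balanced $\phi,\phi'$ with at most
$T_0$ legs per side, where
\[
 B_i(\phi',\phi)=\pi_i(\phi')\Bigl(\Gamma(\phi)+\frac KrM_i(\phi)\Bigr)
 +\frac1rM_i(\phi')M_i(\phi)+\frac Kr\norm{\phi'}\norm\phi .
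\]

\begin{proposition}[Shielding]\label{prop:shield}
For every $b\in[0,1]^K$, the operators $[Y_i,C_b]-\xi^i$ and $[Y_i^\dagger,C_b]$ are
$i$-small.
\end{proposition}

\begin{proof}
\emph{The first operator.} Appending a light pair commutes with $Y_i$, so
$[Y_i,C_b]=a_0(\xi-\cE)$. As $1-a_0\lesssim K^3/r^2\le K/r$, it suffices to show that $\cE$
is $i$-small.

Decompose the input into orthogonal blocks by fixing $n$ and the positions and colors of all
other light legs. The operator $\cE$ maps distinct blocks to distinct blocks and raises $n$
by one. Fix a block and put $\epsilon=\theta+n/r$. If $n\ge r$, then
Lemma~\ref{lem:block}(a), the bound $\norm{G^H(z)}\le\kappa/r$, and \eqref{eq:HS} give
$\norm\cE\lesssim n/r$.

Suppose that $n<r$, so $\epsilon\le2$. Write $\cE=\cE_1+\cE_2$, where
$\cE_2=\int D_z^\sA D_z^\sB G^H\,d\mu$. In the range of $\cE_1$, at least one new leg equals
$v$. Using Lemma~\ref{lem:block}(a,b), replace $G^H(z)$ by $1/z$ and $D_z$ by
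$PJ_0(z-J_0)^{-1}\iota$. The resulting scalar integrals are
\[
 \int\frac{d\mu}{z}=\chi(0)=0,\qquad \int\frac{s\,d\mu}{z(z-s)}=\chi(s),\qquad
 \Xi(s,t):=\int\frac{st\,d\mu}{z(z-s)(z-t)}=st\,\chi[0,s,t].
\]
Thus, with errors measured in operator norm,
\[
 \cE_1=\bigl(P^\sA\chi(J_0^\sA)+P^\sB\chi(J_0^\sB)\bigr)\xi+O(\epsilon),\qquad
 \cE_2=P^\sA P^\sB\,\Xi(J_0^\sA,J_0^\sB)\,\xi+O(\epsilon^2).
\]
We have $\chi(s)\le4s_-^2/r^2$. The inequality $\abs s/\abs{z-s}\le3\kappa\gamma(s)$ gives
$\abs{\Xi(s,t)}\lesssim\gamma(s)\gamma(t)$. Also, $\Xi(s,t)=0$ when $s,t>-r/2$. Hence
\[
 \abs{\Xi(s,t)}\lesssim r^{-2}\bigl(s_-^2\gamma(t)+\gamma(s)t_-^2\bigr).
\]
Let $\Gamma'$ be defined like $\Gamma$, using only the legs in $H\oplus\mathbb Cv$.
Lemmas~\ref{lem:tail} and~\ref{lem:block}(c) now give, for $\phi$ in the block,
\[
 \norm{\cE_1\phi}\lesssim\Gamma'(\phi)+\frac nr\norm\phi,\qquad
 \norm{\cE_2\phi}\lesssim\sqrt\epsilon\,\Gamma'(\phi)+\frac nr\norm\phi .
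\]
Summing over all blocks by Cauchy--Schwarz, we obtain for arbitrary balanced vectors
\[
 \abs{\ip{\phi',\cE\phi}}\lesssim\pi_i(\phi')\Gamma'(\phi)+M_i(\phi')M_i(\phi)/r .
\]
It remains to check that $\Gamma'\le\Gamma$. On one side, let $P_S$ project onto the event
that $S$ is exactly the set of legs in $H\oplus\mathbb Cv$, and let $\Phi_S$ be the operator
$\Phi$ of the legs in $S$. By \eqref{eq:Phi-step}, $\Phi-\Phi_S\ge0$. Lemma~\ref{lem:twirl}
then gives $\Phi-\sum_SP_S\Phi_S=\sum_SP_S(\Phi-\Phi_S)\ge0$, as required.

\medskip
\emph{The second operator.} Put
$Y^*[f]=\sum_{x,y}f(X_x^\sA)\omega_{xy}\xi_{xy}^\dagger$, so that
$Y_i^\dagger=\sqrt r\,Y^*[q]$. Let $X_x^\circ$ denote $X_x$ without the term involving leg
$0$. The resolvent identity gives
\[
 [Y^*[f_z],\omega]
 =\sum_{x,y\ne0}\bigl(f_z(X_x)\,(x\,0)\,f_z(X_x^\circ)\bigr)^{\sA}
   \omega_{00}\,\omega_{xy}\,\xi_{xy}^\dagger
 =Z_{f_z}^\sA Z_{f_z}^\sB .
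\]
For the last equality, move the swap to the right. It changes $\omega_{00}\omega_{xy}$ into
$\omega_{x0}\omega_{0y}$, and it changes $X_x^\circ$ into $X_0$ without the term involving
$x$. Then apply \eqref{eq:sides} to $\omega_{0y}$. By Lemma~\ref{lem:Z} and
\eqref{eq:scalar}, the product has norm $\lesssim\kappa^2n/r$. Integrating as in
\eqref{eq:HS}, $[Y_i^\dagger,\omega/\sqrt r]$ has norm $\lesssim n/r$ on each eigenspace of
$n$. It lowers $n$ by one, so it is $i$-small.

The operator $Y_i^\dagger$ commutes with $\xi^j$ for $j\ne i$. In its commutator with
$\xi^i$, only the terms involving a new leg survive:
\[
 [Y_i^\dagger,\xi^i]=\sqrt r\,\bigl(q(X_0^\sA)\,\omega+\iota^\sA Z_q^\sA+\iota^\sB Z_q^\sB\bigr).
\]
The first term has norm $O(1)$. The other two have norm $O(\sqrt n)$ by Lemma~\ref{lem:Z},
and each leaves a new leg equal to $v$. Since $a_i\le3K/r$, the operator
$a_i[Y_i^\dagger,\xi^i]$ is $i$-small.
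\end{proof}

For $b\in\{0,1\}^K$, let $b^i$ be $b$ with bit $i$ flipped. Put $F_{b,i}=e^{A_i}$ if $b_i=0$
and $F_{b,i}=e^{-A_i}$ otherwise. Then $F_{b,i}^\dagger=F_{b^i,i}$.

\begin{corollary}\label{cor:intertwine}
The operator $r(F_{b,i}C_b-C_{b^i}F_{b,i})$ is $i$-small.
\end{corollary}
\begin{proof}
Suppose $b_i=0$; the other case follows by reversing the path. Let $C(t)$ be $C_b$ with
$b_i$ replaced by $t$. Then
\[
 e^{A_i}C(0)-C(1)e^{A_i}=\int_0^1e^{(1-t)A_i}\bigl([A_i,C(t)]-C'(t)\bigr)e^{tA_i}\,dt .
\]
Here $rC'(t)=\xi^i-(a_i/a_0)\omega/\sqrt r$ differs from $\xi^i$ by $O(K/r)$ in norm. Apply
Proposition~\ref{prop:shield} and Lemma~\ref{lem:rotation}.
\end{proof}

\subsection{The adversary argument}

Consider an algorithm with $T\le\delta T_0$ queries, where $\delta>0$ is a small constant.
Defer its measurements and run it with the recorded queries $O_b$.

The weights $M_i$ and $\Gamma$ extend to the joint state of the database and the algorithm.
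So does $\pi_i$, if $\Pi_i$ refers to the pair of legs named in the query register and is
zero when that pair is absent. Note that $\sum_i\Pi_i\le2$. Each term of $B_i$ is a product
of two Hilbert seminorms. So if $E$ is $i$-small, Cauchy--Schwarz over the labels and the
workspace gives $\abs{\ip{\phi',\widehat E\phi}}\lesssim B_i(\phi',\phi)$.

Let $\phi_b$ and $\phi_b^+=O_b\phi_b$ be the states just before and after a given query, and
put $\eta_b=W_b^\dagger\phi_b=-W_b^\dagger\phi_b^+$. For equivariant $F$, expanding
$FO_b-O_{b'}F$ gives
\begin{multline}\label{eq:progress}
 \ip{\phi_{b'}^+,F\phi_b^+}-\ip{\phi_{b'},F\phi_b}\\
 =\ip{\phi_{b'}^+,(F\widehat C_b-\widehat C_{b'}F)\eta_b}
 +\ip{(F^\dagger\widehat C_{b'}-\widehat C_bF^\dagger)\eta_{b'},\phi_b}.
\end{multline}
The operations between queries do not change $\ip{\phi_{b'},F\phi_b}$. The operators $n_i$
and $\Phi$ can only increase when legs are added, the latter by \eqref{eq:Phi-step}. Hence
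$\widehat C_b^\dagger$ does not increase $M_i$ or $\Gamma$, and
\begin{equation}\label{eq:eta}
 \norm{\eta_b}\le2,\qquad M_i(\eta_b)\le2M_i(\phi_b),\qquad\Gamma(\eta_b)\le2\Gamma(\phi_b).
\end{equation}

\begin{lemma}\label{lem:growth}
If $\delta$ is sufficiently small, then every state $\phi$ of every run satisfies
$\Gamma(\phi)\lesssim\theta$ and $\sum_iM_i(\phi)^2\le2K^2$.
\end{lemma}

\begin{proof}
Fix $b$. By \eqref{eq:Phi-step}, $[\Phi^\sA,C_b]=(J_0^\sA)_-^2C_b$. Expanding $C_b$ in its
Schmidt basis and applying Lemma~\ref{lem:tail} with $\cV=V$ gives
\[
 \norm{[\Phi^\sA,\widehat C_b]\eta_b}^2\le12\ip{\eta_b,(\Phi^\sA+T^2)\eta_b},
\]
and likewise on the right. By \eqref{eq:progress} and \eqref{eq:eta}, one query increases
$(r^2\Gamma)^2$ by $O(r^2\Gamma)$, and so it increases $r^2\Gamma$ by $O(1)$. Initially
$r^2\Gamma=T_0$. Thus $\Gamma\lesssim\theta$ throughout.

Let $\Lambda\ge1$ be the least number such that $\sum_iM_i(\phi)^2\le\Lambda K^2$ throughout
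the run. By \eqref{eq:params}, every state of the run satisfies
\begin{equation}\label{eq:sums}
 \sum_i\pi_i^2\lesssim\Lambda,\qquad
 \sum_i\Bigl(\Gamma+\frac KrM_i\Bigr)^2\lesssim\Lambda K\theta^2,\qquad
 \frac1r\sum_iM_i^2+\frac{K^2}r\lesssim\Lambda\sqrt K\,\theta .
\end{equation}
The last two bounds also hold for $\eta_b$. Therefore
$\sum_iB_i(\phi,\eta_b)\lesssim\Lambda\sqrt K\,\theta$.

Now consider the Hermitian operator
\[
 F=\sum_i\bigl(n_i-a_i(Y_i+Y_i^\dagger)\bigr).
\]
Since $[n_i,C_b]=a_i\xi^i$, the leading terms in its commutator cancel:
\[
 [F,C_b]=-\sum_ia_i\bigl([Y_i,C_b]-\xi^i+[Y_i^\dagger,C_b]\bigr).
\]
The expectation of $F$ is initially zero. By Proposition~\ref{prop:shield} and
\eqref{eq:progress}, at all times
\[
 \abs{\ip{\phi,F\phi}}\lesssim T\cdot\frac Kr\cdot\Lambda\sqrt K\,\theta\le\delta\Lambda K^2 .
\]
By \eqref{eq:Y-size}, Cauchy--Schwarz, and $KT/r^2\le\delta$,
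\[
 \sum_ia_i\abs{\ip{\phi,Y_i\phi}}
 \lesssim\frac Kr\sqrt{\Lambda K^2}\sqrt{r\Lambda K^2+KT}
 \le\Lambda K^2\bigl(r^{-1/10}+\sqrt\delta\bigr).
\]
For small $\delta$ and large $r$, these two estimates imply
$\sum_iM_i(\phi)^2\le K+\Lambda K^2/2$. Minimality of $\Lambda$ gives $\Lambda\le2$.
\end{proof}

\begin{proof}[Proof of the query bound in Theorem~\ref{thm:main}]
Suppose the algorithm solves $\TP_{r,K,d}$. For uniformly random $b\in\{0,1\}^K$, track
\[
 \mathcal W=\frac1K\sum_{i=1}^K\mathbb E_b\,\ip{\phi_{b^i},F_{b,i}\phi_b}.
\]
Initially $\mathcal W=1$, since $A_i$ vanishes on the empty database. Each $F_{b,i}$ is
unitary and commutes with the output measurement, and $b$ and $b^i$ have opposite parities.
By Lemma~\ref{lem:record}, at the end
$\abs{\mathcal W}\le2\sqrt{0.6\cdot0.4}<0.98$.

By \eqref{eq:progress} and Corollary~\ref{cor:intertwine}, one query changes $\mathcal W$ by
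at most a constant times
\[
 \frac1{rK}\sum_i\mathbb E_b\bigl[B_i(\phi_{b^i}^+,\eta_b)+B_i(\phi_b,\eta_{b^i})\bigr].
\]
Apply Cauchy--Schwarz over $(i,b)$, and use that $b^i$ is uniform for each $i$. By
Lemma~\ref{lem:growth}, the bounds \eqref{eq:sums} hold with $\Lambda\le2$. The change is
therefore $O(\sqrt K\theta/(rK))=O(1/T_0)$. We conclude that
$T=\Omega(T_0)=\Omega(r^{3/2}K^{1/4})$.
\end{proof}

\section{Quantum Sample Upper Bound}\label{sec:upper}

If $p$ is the spectrum of $\rho$, weak Schur sampling on $N$ copies returns
$\lambda\vdash N$ with probability $f^\lambda s_\lambda(p)$. Here $f^\lambda$ counts standard
Young tableaux and $s_\lambda$ is the Schur polynomial (see \cite{OW21}). We compare these
distributions through the following log-concavity property.

\begin{lemma}\label{lem:logconcave}
For $\ell_1>\dots>\ell_R$, the function $y\mapsto\det(e^{\ell_iy_j})_{i,j\le R}$ is positive
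and log-concave on $\{y_1>\dots>y_R\}$.
\end{lemma}
\begin{proof}
We use induction on $R$; the case $R=1$ is clear. Factor $e^{\ell_Ry_j}$ out of column $j$
and subtract consecutive columns. The determinant becomes
\[
 e^{\ell_R\sum_jy_j}\prod_{i<R}(\ell_i-\ell_R)
 \int_{y_{j+1}<u_j<y_j}\det\bigl(e^{(\ell_i-\ell_R)u_j}\bigr)_{i,j<R}\,du .
\]
The constraints define a convex set of pairs $(y,u)$, and marginals of log-concave functions
are log-concave \cite{Pre73}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $r$ be sufficiently large and $1\le K\le r^{2/5}$. If $N\ge2r^2(16+\ln(10K))$, then the
string $b$ in $\TP_{r,K,d}$ can be recovered from weak Schur sampling on $N$ copies with
probability at least $0.89$.
\end{theorem}

\begin{proof}
First let $p,p'$ be strictly decreasing positive spectra of length $R=r+K$. Put
$\alpha_j=\sqrt{p_j}$, $\alpha'_j=\sqrt{p'_j}$, and $w=\alpha'-\alpha$. Recall that
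\[
 s_\lambda(p)=\frac{\det(p_j^{\lambda_i+R-i})}{\prod_{j<l}(p_j-p_l)},\qquad
 \sum_{\lambda\vdash N}f^\lambda s_\lambda(x)=\Bigl(\sum_jx_j\Bigr)^N .
\]
Applying Lemma~\ref{lem:logconcave} at the midpoint of $\ln p$ and $\ln p'$ gives
\begin{equation}\label{eq:affinity}
 \sum_\lambda f^\lambda\sqrt{s_\lambda(p)s_\lambda(p')}
 \le\Bigl(\sum_j\alpha_j\alpha'_j\Bigr)^N\prod_{j<l}\beta_{jl}
 \le e^{-N\norm w^2/2}\prod_{j<l}\beta_{jl},
\end{equation}
where $\beta_{jl}>0$ is defined by
\[
 \beta_{jl}^2
 =\frac{(\alpha_j\alpha'_j-\alpha_l\alpha'_l)^2}{(p_j-p_l)(p'_j-p'_l)}
 =1+\frac{(\alpha_jw_l-\alpha_lw_j)^2}{(p_j-p_l)(p'_j-p'_l)} .
\]

Now let $p,p'$ be the spectra for two strings $b,b'$. Split their $r$ large eigenvalues by
the same distinct multiplicative factors, preserving the trace, and let these factors tend
to one. Every pair of large eigenvalues has $\beta_{jl}=1$ throughout. Hence
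\eqref{eq:affinity} holds in the limit with these pairs omitted.

For the remaining pairs, $\alpha_j\le2\alpha'_j$ implies
\[
 \ln\beta_{jl}\le\frac{2(w_j^2+w_l^2)}{(\alpha_j-\alpha_l)(\alpha'_j-\alpha'_l)} .
\]
The gaps satisfy $\abs{a_i-a_{i'}}\ge\abs{i-i'}/r$ and $a_0/\sqrt r-a_i\ge1/(2\sqrt r)$. For
each fixed index, the reciprocals of the denominators thus sum to at most
$(\pi^2/3+4)r^2\le8r^2$. So \eqref{eq:affinity} is at most
\[
 \exp\bigl(-(N/2-16r^2)\norm w^2\bigr)\le(10K)^{-\abs{b\oplus b'}},
\]
since $\norm w^2\ge\abs{b\oplus b'}/r^2$. The left side of \eqref{eq:affinity} bounds the
probability, under $b$, that $b'$ has at least as large a likelihood. The maximum likelihood
estimate therefore errs with probability at most $(1+1/(10K))^K-1<0.11$.
\end{proof}

This proves the sample upper bound in Theorem~\ref{thm:main}. For the lower bound, take two
instances with the same eigenvectors whose strings differ in one bit. Their fidelity is
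$1-O(1/r^2)$, so distinguishing them requires $\Omega(r^2)$ copies.

\section{Discussion}\label{sec:discussion}

We have shown that, even for a property of the spectrum alone, the query complexity can be
polynomially larger than the lifting bound. We close with three questions.

\begin{enumerate}
\item What is the smallest exponent $c$ such that $\sQ(\cP)\le\sS(\cP)^{c+o(1)}$ for every
spectrum property?

Corollary~\ref{cor:separation} gives $c\ge4/5$. We do not prove a matching upper bound, even
for $\TP$. The first two inequalities in \eqref{eq:params} both become tight at
$K=r^{2/5}$, so a larger exponent would require new estimates.

\item Does the separation persist when the dimension is proportional to the rank?

Our proof uses the large ambient dimension only in Lemma~\ref{lem:record}. When $d=r+K$, the
tail spans the orthogonal complement of the flat block, and an algorithm may be able to
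exploit this.

\item Does a standard estimation task have a gap of this size?

The problem $\TP$ was designed for the separation. Proposition~\ref{prop:shield} concerns
the detection of small changes in small eigenvalues, so it may also apply to quantities that
are sensitive to them, such as R\'enyi entropies of order below one.
\end{enumerate}

\end{document}
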